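\documentclass[10pt,leqno]{amsart}
\usepackage{geometry,amssymb,amsthm,amsmath,mathtools}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\dd}{\mathsf d}

\begin{document}
\title[Crystallization along Lines of Curvature]{Crystallization along Lines of Curvature in Constrained Quantization of Sources near a Surface}
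\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S\subset\R^3$ be a compact $C^2$ surface without boundary. Let $P$ be a probability supported within one eighth of the reach of $S$, whose nearest-point projection is absolutely continuous. We determine the asymptotic error and the local pattern of optimal $n$-point codebooks constrained to $S$. The results hold at order $r=2$, and at every order $0<r<\infty$ when $\supp P$ is disjoint from $S$. The excess $\Delta_{n,r}$ of the $r$th-power error over its limit satisfies
\[
 \lim_{n\to\infty}n\Delta_{n,r}=\Bigl(\int_S\sqrt Q\,d\sigma\Bigr)^2,\qquad
 Q=\frac{\sqrt{m_1m_2}}{18\sqrt3}\Bigl(2q+\frac3q\Bigr),\qquad
 q^2=\frac3{2+\sqrt{1-3\chi}}.
\]
Here $m_1,m_2$ are the masses of two curvature-weighted copies of the source on a normal line, and $\chi$ is the larger of the two chi-square divergences between their normalizations.

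In ordinary planar quantization, all rotations of the hexagonal lattice are equally good. The constraint breaks this symmetry. Over nonumbilic points where the source on the normal line is not a single atom, blow-ups of optimal codebooks approach, in measure, explicit rhombic lattices whose rows follow a principal direction. For the uniform distribution on such a tubular neighborhood and $r=2$, the rows follow the direction of smaller absolute curvature wherever there is one. An example within the reach shows that alignment can fail without a thinness assumption.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and the problem}
Quadratic quantization in two dimensions is governed by L.~Fejes T\'oth's theorem on sums of moments~\cite{FT72}: the hexagonal lattice is optimal, with normalized error $5/(18\sqrt3)$. See \cite{GL00} for the general theory. Gruber~\cite{Gru01} extended the theorem to Riemannian surfaces. He and G.~Fejes T\'oth~\cite{FT01} also proved that nearly optimal configurations are mostly close to hexagonal. Bourne, Peletier and Theil~\cite{BPT14} and Bourne and Cristoferi~\cite{BC21} obtained the same pattern when cell masses are penalized. Defects on closed surfaces are studied in \cite{TCL25}, and local crystallization in dimension three in \cite{AI26}. In the planar and Riemannian theorems the limiting energy is invariant under rotations of the local metric, so the orientation of the lattice is left undetermined.

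Constrained quantization requires the centers to lie in a given set $S$; see \cite{PR23}, and \cite{DGJ03} for sources carried by a surface. Qian~\cite{Qia25} compares the constrained excess with the ordinary quantization error of the projected source. His lower Zador estimate \cite[Section~4]{Qia25} gives each source point a scalar weight, which measures how fast its cost grows as a center leaves its nearest point. For a constraint of reach $\rho$, this weight can be taken to be $1-\dist(x,S)/\rho$.

We ask what is lost in the scalar weight: what is the true coefficient for a surface in $\R^3$, and which pattern of centers attains it? A source point at signed height $t$ above $S$ measures a small tangential displacement $v$ by the quadratic form
\[
 (1-t\kappa_1)v_1^2+(1-t\kappa_2)v_2^2,
\]
where $\kappa_1,\kappa_2$ are the principal curvatures. Source points on the same normal line therefore see different Voronoi diagrams of the same codebook, and no single Riemannian metric describes the problem. In information-theoretic terms, the height is distortion side information at the encoder~\cite{MWZ08}.

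We solve this problem when the anisotropy of the forms varies by a factor of at most $5/3$ along each normal line. The optimal local pattern is still a lattice, but in general it is hexagonal neither for the surface metric nor for the averaged form. Its orientation is fixed by the second fundamental form. Alignment by extrinsic curvature is familiar in models of liquid crystal shells~\cite{NV12}. Here it results from the Euclidean quantization error alone.

The main outside tool is a theorem of Edelsbrunner, Glazyrin, Musin and Nikitenko~\cite{EGMN17}, which lets us use one triangulation for all the forms. The average of their functional has a closed form, which we minimize exactly over nonobtuse triangles. The resulting inequality is false for obtuse triangles. To control those, we adapt Fejes T\'oth's decomposition of Voronoi cells and the tangent-line argument of \cite{Gru99}. The passage to the surface uses the blow-up method of Fonseca and M\"uller~\cite{FM92}.

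\subsection{Notation and main results}
Throughout, $S\subset\R^3$ is a compact $C^2$ surface without boundary, with unit normal field $N$ and area measure $\sigma$. We fix a Borel orthonormal principal frame $\mathbf e_1,\mathbf e_2$. The principal curvatures are signed so that $\partial_{\mathbf e_i}N=-\kappa_i\mathbf e_i$. The source $P$ is a Borel probability with compact support $K$. Following \cite{Qia25}, put $b(x)=\dist(x,S)$ and
\[
 F_r(\alpha)=\|\dist(\cdot,\alpha)\|_{L^r(P)},\qquad L_r=\|b\|_{L^r(P)},\qquad
 \Delta_{n,r}=\min_{\substack{\alpha\subset S\\1\le|\alpha|\le n}}F_r(\alpha)^r-L_r^r .
\]
The first hypothesis is uniform quadratic growth: there are a compact interval $I$ and $c_S>0$ with
\begin{equation}\label{H1}\tag{H1}
\begin{gathered}
 K\subset\{y+tN(y):y\in S,\ t\in I\},\\
 |y+tN(y)-a|^2-t^2\ge c_S|a-y|^2\qquad(y,a\in S,\ t\in I).
\end{gathered}
\end{equation}
Then $x=y+tN(y)\in K$ has the unique nearest point $T(x)=y$, and $b(x)=|t|$. Put $\mu=T_*P$. The second hypothesis is
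\begin{equation}\label{H2}\tag{H2}
 \mu\ll\sigma,\qquad 0<r<\infty,\qquad K\cap S=\varnothing\ \text{ if }r\ne2 .
\end{equation}
In the coordinates $(y,t)$, disintegrate
\begin{equation}\label{eq:fibre}
 \tfrac r2\,b^{r-2}\,dP=d\nu_y(t)\,d\sigma(y),
\end{equation}
where the factor on the left is $1$ for $r=2$. Each $\nu_y$ is a finite measure on $I$. The measure $\mu$ is equivalent to the restriction of $\sigma$ to $S_+=\{y:\nu_y\ne0\}$.

Set $w_i=1-t\kappa_i(y)$. The thinness hypothesis is
\begin{equation}\label{H3}\tag{H3}
 \max_{\supp\nu_y}\frac{w_1}{w_2}\le\frac53\min_{\supp\nu_y}\frac{w_1}{w_2}
 \qquad\text{for $\mu$-a.e. }y .
\end{equation}
Both \eqref{H1} and \eqref{H3} hold if $K$ lies within one eighth of the reach of $S$. They also hold for every compactly supported source outside a convex surface whose principal curvatures at each point are within a factor $5/3$ of each other (Lemma~\ref{lem:hyp}).

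For $y\in S_+$ and $\{i,j\}=\{1,2\}$, define
\begin{equation}\label{eq:moments}
 m_i=\int w_i\,d\nu_y,\qquad
 \chi_i=\frac{m_j}{m_i^2}\int\frac{w_i^2}{w_j}\,d\nu_y-1,\qquad
 \chi=\max\{\chi_1,\chi_2\}.
\end{equation}
Thus $\chi_i$ is the chi-square divergence of $w_i\nu_y/m_i$ from $w_j\nu_y/m_j$. It vanishes exactly when $y$ is umbilic or $\nu_y$ is a single atom. Under \eqref{H3} we have $\chi\le1/15$; see \eqref{eq:chi-bound}. Put
\begin{equation}\label{eq:Q}
 q=\Bigl(\frac3{2+\sqrt{1-3\chi}}\Bigr)^{1/2},\qquad
 Q=\frac{\sqrt{m_1m_2}}{18\sqrt3}\Bigl(2q+\frac3q\Bigr).
\end{equation}
Set $Q=0$ off $S_+$, and write
\begin{equation}\label{eq:Z}
 Z=\int_S\sqrt Q\,d\sigma,\qquad\lambda(y)=\sqrt{Q(y)}/Z .
\end{equation}

\begin{theorem}[Exact constrained coefficient]\label{thm:coefficient}
Under \eqref{H1}, \eqref{H2} and \eqref{H3},
\[
 \lim_{n\to\infty}n\Delta_{n,r}=Z^2\in(0,\infty).
\]
\end{theorem}

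To describe the codebooks, define two lattices of density one in the tangent plane:
\begin{equation}\label{eq:lattice}
 \Lambda_i=\Z\,\ell_i\mathbf e_i+\Z\Bigl(\frac{\ell_i}2\mathbf e_i+\frac1{\ell_i}\mathbf e_j\Bigr),
 \qquad \ell_i^2=\frac{2q}{\sqrt3}\sqrt{\frac{m_j}{m_i}} .
\end{equation}
The lattice $\Lambda_i$ consists of staggered rows parallel to $\mathbf e_i$. The family $\Lcal(y)$ is defined as follows.
\begin{itemize}
\item If $\chi>0$, it consists of the translates of those $\Lambda_i$ for which $\chi_i=\chi$.
\item If $\chi=0$, it consists of the translates of all lattices of density one that are regular hexagonal for the form $m_1v_1^2+m_2v_2^2$.
\end{itemize}
We write $\Lcal_\lambda=\lambda^{-1/2}\Lcal$ for a family rescaled to density $\lambda$. Closed subsets of $\R^3$ are compared by
\[
 \dd(X,Y)=\sup_{z\in\R^3}e^{-|z|}\bigl|\min\{1,\dist(z,X)\}-\min\{1,\dist(z,Y)\}\bigr|.
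\]
This metric induces local Hausdorff convergence, and it makes the space of closed sets compact.

\begin{theorem}[Crystallization and alignment]\label{thm:crystal}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}. Let $\alpha_n\subset S$ satisfy $1\le|\alpha_n|\le n$ and $F_r(\alpha_n)^r-L_r^r=(1+o(1))\Delta_{n,r}$. Then $n^{-1}\sum_{a\in\alpha_n}\delta_a$ converges weakly to $\lambda\sigma$, and for every $\varepsilon>0$,
\begin{equation}\label{eq:crystal}
 \mu\bigl\{y:\dd\bigl(\sqrt n\,(\alpha_n-y),\,\Lcal_{\lambda(y)}(y)\bigr)>\varepsilon\bigr\}\longrightarrow0 .
\end{equation}
\end{theorem}

On $\{\chi_1\ne\chi_2\}$ the limiting pattern is therefore unique up to translation. For a uniform source the choice of direction has a simple description.

\begin{corollary}\label{cor:tube}
Let $S$ have reach $\rho$, let $0<B\le\rho/8$, let $P$ be normalized Lebesgue measure on $\{b\le B\}$, and let $r=2$. Then Theorems~\ref{thm:coefficient} and~\ref{thm:crystal} apply. Wherever $|\kappa_i|<|\kappa_j|$, the family $\Lcal(y)$ consists of the translates of $\Lambda_i$.
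\end{corollary}

We do not claim that $5/3$ is the best constant, and we prove no rate in \eqref{eq:crystal}. Some restriction is necessary. In Example~\ref{ex:oblique}, \eqref{H1} and \eqref{H2} hold and the codebooks crystallize, but no lattice vector points in a principal direction.

Section~\ref{sec:prelim} expands the excess and formulates the planar problem. Section~\ref{sec:plane} solves that problem. Section~\ref{sec:surface} proves the upper and lower asymptotics on $S$. Section~\ref{sec:examples} contains the examples and the proof of Corollary~\ref{cor:tube}. Two elementary lemmas are placed in the appendix.

\section{Preliminary Results}\label{sec:prelim}
\subsection{The excess near the constraint}

\begin{lemma}\label{lem:hyp}
Let $\rho$ be the reach of $S$ and $B=\max_Kb$. If $B<\rho$, then \eqref{H1} holds. If $B\le\rho/8$, then \eqref{H3} holds as well. Both conditions hold if $S$ bounds a convex body whose interior misses $K$, and $\max_i|\kappa_i|\le\frac53\min_i|\kappa_i|$ at every point.
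\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:square}
 |y+tN(y)-a|^2-t^2=|a-y|^2-2t\langle N(y),a-y\rangle .
\end{equation}
By \cite[Theorem~4.18]{Fed59}, $|\langle N(y),a-y\rangle|\le|a-y|^2/(2\rho)$, and hence $|\kappa_i|\le1/\rho$. This gives \eqref{H1} with $I=[-B,B]$ and $c_S=1-B/\rho$. If $B\le\rho/8$, then $7/8\le w_i\le9/8$, and $(9/7)^2<5/3$.

In the convex case take the outer normal and $I=[0,B]$. Then \eqref{eq:square} gives $c_S=1$. Also $w_i=1+t|\kappa_i|$, so $1\le w_1/w_2\le5/3$ if the indices are chosen with $|\kappa_1|\ge|\kappa_2|$.
\end{proof}

Assume \eqref{H1} and \eqref{H2}. For $x=y+tN(y)\in K$ and $a\in S$, put
\[
 \varphi(y,t;a)=\frac{|x-a|^r-b(x)^r}{\frac r2b(x)^{r-2}},\qquad
 \varphi(y,t;\alpha)=\min_{a\in\alpha}\varphi(y,t;a).
\]
By \eqref{eq:fibre},
\begin{equation}\label{eq:excess}
 F_r(\alpha)^r-L_r^r=\int_S\int_I\varphi(y,t;\alpha)\,d\nu_y(t)\,d\sigma(y).
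\end{equation}
For $A=\diag(w_1,w_2)$ write $|v|_A^2=w_1v_1^2+w_2v_2^2$, and let $d_A(z,X)$ be the distance from $z$ to $X$ in this norm. Set $A_y(t)=\diag(1-t\kappa_1(y),1-t\kappa_2(y))$.

\begin{lemma}\label{lem:expansion}
There is $C$ such that $C^{-1}|a-y|^2\le\varphi(y,t;a)\le C|a-y|^2$. Fix $y_0\in S$, and let $\pi$ be the orthogonal projection onto its tangent plane, in principal coordinates with origin $y_0$. Then, uniformly in $t$,
\[
 \varphi(y,t;a)=(1+o(1))\,|\pi a-\pi y|_{A_{y_0}(t)}^2\qquad(y,a\to y_0).
\]
\end{lemma}
\begin{proof}
Near $y_0$, the surface is the graph of a $C^2$ function $\psi$ with $\nabla\psi(0)=0$ and $D^2\psi(0)=\diag(\kappa_1,\kappa_2)$. With $v=\pi y$ and $v'=\pi a$,
\[
 \langle N(y),a-y\rangle=\frac{\psi(v')-\psi(v)-\nabla\psi(v)\cdot(v'-v)}{\sqrt{1+|\nabla\psi(v)|^2}} .
\]
By Taylor's formula, \eqref{eq:square} equals $|v'-v|_{A_{y_0}(t)}^2+o(|v'-v|^2)$. In particular, \eqref{H1} implies $w_i\ge c_S$ on $I$, so the error is also a relative error. Together with \eqref{H1} and compactness, this proves the lemma for $r=2$.

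If $r\ne2$, then $b$ is bounded away from zero on $K$. By the mean value theorem for $s\mapsto s^{r/2}$, the ratio of $\varphi$ to \eqref{eq:square} lies between positive constants and tends uniformly to one as $|a-y|\to0$.
\end{proof}

\subsection{The planar problem}
Let $\nu$ be a nonzero finite measure with compact support in the set of positive definite diagonal $2\times2$ matrices. For a locally finite set $X\subset\R^2$, an axis-parallel rectangle $U$ of area $|U|$, and $0<M\le\infty$, define
\[
 \Ecal_M(X;U)=\int_U\int\min\{M,d_A(z,X)^2\}\,d\nu(A)\,dz .
\]

\begin{definition}\label{def:crystal}
Let $Q>0$, and let $\Lcal$ be the set of all translates of a nonempty compact family of lattices of density one. We say that $\nu$ \emph{crystallizes with data $(Q,\Lcal)$} if the following hold.
\begin{enumerate}
\item[(C1)] For each $X\in\Lcal$, the periodic function $\int d_A(\cdot,X)^2\,d\nu(A)$ has mean $Q$.
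\item[(C2)] For all $\lambda,\varepsilon>0$ there is $\eta>0$ with this property. For every $\delta>0$ there are finite $M,L$ such that
\[
 \Ecal_M(X;U)+\frac Q{\lambda^2}\,\#(X\cap U)
 \ge\Bigl(\frac{2Q}\lambda-\delta\Bigr)|U|
 +\eta\,\bigl|\{z\in U:\dd(X-z,\Lcal_\lambda)>\varepsilon\}\bigr|
\]
for all $X$ and all $U$ with both sides at least $L$.
\end{enumerate}
\end{definition}

Condition (C1) says that the lattices attain the constant. Condition (C2) says that no configuration does better, and that departures from the lattices have a definite cost.

\begin{theorem}[Planar crystallization]\label{thm:plane}
Suppose that $\max w_1/w_2\le\frac53\min w_1/w_2$ on $\supp\nu$. Define $Q$ and $\Lcal$ from $\nu$ by \eqref{eq:moments}, \eqref{eq:Q} and \eqref{eq:lattice}. Then $\nu$ crystallizes with data $(Q,\Lcal)$.
\end{theorem}

For a single atom, this is the hexagon theorem with stability.

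\subsection{The Voronoi functional}
Let $\tau$ be a triangle with Euclidean area $|\tau|$, sides $e$, and circumradius $R_A$ in the norm $|\cdot|_A$. Put
\[
 V_A(\tau)=\frac{|\tau|}{12}\Bigl(\sum_e|e|_A^2-4R_A^2\Bigr).
\]

\begin{proposition}[{\cite[Sections~2 and~3]{EGMN17}}]\label{prop:EGMN}
If $\tau$ is acute for $|\cdot|_A$, then $V_A(\tau)$ is the integral over $\tau$ of the squared $A$-distance to the nearest vertex. If $X\subset\R^2$ is finite and $\Tcal$ is any triangulation of $\operatorname{conv}X$ with vertex set $X$, then
\[
 \sum_{\tau\in\Tcal}V_A(\tau)\le\int_{\operatorname{conv}X}d_A(z,X)^2\,dz .
\]
\end{proposition}

For the Euclidean norm, the first statement is formula~(5) of \cite{EGMN17}. The second combines their Voronoi Optimality Theorem with their Voronoi Cell Decomposition Theorem, whose integrand is nonpositive outside $\operatorname{conv}X$. Sets not in general position are covered by a small perturbation that keeps the boundary vertices in convex position. The substitution $z\mapsto A^{1/2}z$ gives the case of general $A$.

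\section{Crystallization in the Plane}\label{sec:plane}
This section proves Theorem~\ref{thm:plane}. Replacing $w_i$ by $w_i/m_i$ and $v_i$ by $\sqrt{m_i}\,v_i$, we may assume $m_1=m_2=1$. After a dilation, we may also assume $\lambda=1/2$ in (C2). These linear changes act uniformly continuously for $\dd$, so they preserve the form of (C2). Now
\[
 \chi_1=\int\frac{(w_1-w_2)^2}{w_2}\,d\nu,\qquad
 \chi_2=\int\frac{(w_1-w_2)^2}{w_1}\,d\nu .
\]
Under the probability $w_2\nu$, the ratio $w_1/w_2$ has mean $1$ and variance $\chi_1$, and it takes values in an interval $[l,5l/3]$. Hence $\chi_1\le(5l/3-1)(1-l)\le1/15$. By symmetry,
\begin{equation}\label{eq:chi-bound}
 \chi\le\frac1{15},\qquad \frac35\le\frac{w_1}{w_2}\le\frac53\quad\text{on }\supp\nu .
\end{equation}
Lengths and angles without a subscript are Euclidean in the normalized coordinates. Put
\[
 \Phi(\tau)=12\int V_A(\tau)\,d\nu(A),\qquad
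 c=24Q=\frac4{3\sqrt3}\Bigl(2q+\frac3q\Bigr).
\]

\subsection{The averaged functional}
Identify $\R^2$ with $\mathbb C$, and place the circumcenter of $\tau$ at the origin. Write the vertices as $R\zeta_1,R\zeta_2,R\zeta_3$ with $|\zeta_k|=1$, and set
\begin{equation}\label{eq:zeta}
 \zeta=\zeta_1+\zeta_2+\zeta_3,\qquad\omega=\zeta_1\zeta_2\zeta_3,\qquad u=|\zeta| .
\end{equation}
The $\zeta_k$ are the roots of $z^3-\zeta z^2+\bar\zeta\omega z-\omega$. The orthocenter is $R\zeta$, so $u\le1$ when $\tau$ is not obtuse.

\begin{lemma}\label{lem:Phi}
With $g_1+ig_2=\bar\zeta+\omega$,
\begin{equation}\label{eq:Phi}
 \Phi(\tau)=|\tau|R^2\Bigl(5-u^2-\frac{\chi_2g_1^2+\chi_1g_2^2}4\Bigr)
 \ge|\tau|R^2\Bigl(5-u^2-\frac\chi4(1+u)^2\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
The cubic equation gives $\zeta_k^2=\zeta\zeta_k-\bar\zeta\omega+\omega\bar\zeta_k$. At a vertex $v=R\zeta_k$ we therefore have
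\[
 v_1^2=\frac{R^2}2(1+\Rea\zeta_k^2)=c_\tau+\frac R2(g_1v_1+g_2v_2),
\]
with $c_\tau$ independent of $k$. Since $|v|_A^2=w_2|v|^2+(w_1-w_2)v_1^2$, all three vertices satisfy
\[
 |v|_A^2=w_2R^2+(w_1-w_2)\Bigl(c_\tau+\frac R2(g_1v_1+g_2v_2)\Bigr).
\]
This is the equation of the $A$-circumcircle. Completing the squares gives
\[
 R_A^2=w_2R^2+(w_1-w_2)c_\tau+\frac{R^2}{16}(w_1-w_2)^2\Bigl(\frac{g_1^2}{w_1}+\frac{g_2^2}{w_2}\Bigr).
\]
Thus $\int R_A^2\,d\nu=R^2+R^2(\chi_2g_1^2+\chi_1g_2^2)/16$. By Lemma~\ref{lem:triangle},
\[
 \int\sum_e|e|_A^2\,d\nu=\sum_e|e|^2=R^2(9-u^2).
\]
This proves the identity. The inequality follows from $|\bar\zeta+\omega|\le1+u$.
\end{proof}

\subsection{Nonobtuse triangles}
If $\chi=0$, a \emph{model triangle} is any equilateral triangle. If $\chi>0$, it is an isosceles triangle whose base is parallel to an axis $\mathbf e_i$ with $\chi_i=\chi$, and whose ratio of base to height is $2q/\sqrt3$. The model triangles of area one generate exactly the members of $\Lcal_{1/2}$.

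\begin{lemma}\label{lem:acute}
We have $c\le(20-\chi)/(3\sqrt3)$. If $\tau$ is not obtuse, then $\Phi(\tau)\ge c|\tau|^2$, with equality exactly for model triangles.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:triangle},
\begin{equation}\label{eq:area}
 \frac{16|\tau|^2}{R^4}=27-18u^2-u^4+8\Rea(\zeta^3\bar\omega)\le(3-u)^3(1+u).
\end{equation}
For $u\le1$, the last bracket in \eqref{eq:Phi} exceeds $3$. Put $s^2=3(1+u)/(3-u)$, so that $1\le s\le\sqrt3$. Then \eqref{eq:Phi} and \eqref{eq:area} give
\[
 \frac{\Phi(\tau)}{|\tau|^2}\ge\frac{20-4u^2-\chi(1+u)^2}{\sqrt{(3-u)^3(1+u)}}
 =\frac{9+12s^2-(1+\chi)s^4}{3\sqrt3\,s}=:\Psi(s).
\]
The derivative $\Psi'$ has the sign of $-(1+\chi)s^4+4s^2-3$. Its zeros satisfy $s^2=3/(2\pm\sqrt{1-3\chi})$. Hence $\Psi$ decreases up to $s=q$, then increases, then decreases. Using $(1+\chi)q^4=4q^2-3$, we find
\[
 c=\Psi(q)\le\Psi(1)=\frac{20-\chi}{3\sqrt3}<4-\chi=\Psi(\sqrt3).
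\]
So $q$ is the unique minimum point of $\Psi$ on $[1,\sqrt3]$, and both inequalities follow.

Equality holds exactly when $s=q$ and both \eqref{eq:Phi} and \eqref{eq:area} are equalities. If $\chi=0$, this means $u=0$, that is, $\tau$ is equilateral.

Suppose $\chi>0$. Then $q>1$, so $u>0$. Equality in \eqref{eq:Phi} forces $\zeta=u\bar\omega$. Equality in \eqref{eq:area} then says $\omega^4=1$. Substituting $z=\bar\omega\xi$ turns the cubic into $\omega(\xi-1)(\xi^2+(1-u)\xi+1)$. Thus $\tau$ is isosceles with apex $R\bar\omega$, height $R(3-u)/2$ and base $R\sqrt{(3-u)(1+u)}$. The ratio of base to height is $2s/\sqrt3$.

Finally, $g_1+ig_2=(1+u)\omega$. If $\omega=\pm i$, the base is parallel to $\mathbf e_1$, and \eqref{eq:Phi} is an equality exactly when $\chi_1=\chi$. If $\omega=\pm1$, the base is parallel to $\mathbf e_2$, and the condition is $\chi_2=\chi$. These are precisely the model triangles.
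\end{proof}

\subsection{Obtuse triangles}
The functional $\Phi$ can be negative on an obtuse triangle. We group each such triangle with its neighbor across the longest side, and count the two copies of that side only once. The triangles involved then have at most $5/2$ sides on average. In Fejes T\'oth's argument, this corresponds to pentagonal cells.

\begin{lemma}\label{lem:obtuse}
Let $\Tcal$ be a finite Euclidean Delaunay triangulation in which no boundary edge is opposite an obtuse angle. Let $\Bcal$ consist of the obtuse triangles and their neighbors across their longest sides. If $\Bcal\ne\varnothing$, then
\[
 \sum_{\tau\in\Bcal}\Phi(\tau)\ge\frac{1.002\,c}{\#\Bcal}\Bigl(\sum_{\tau\in\Bcal}|\tau|\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
For a side $e$ of $\tau$, let $s_e$ be the cotangent of the opposite angle. By Lemma~\ref{lem:triangle},
\[
 J(\tau):=\frac18\sum_e|e|^4\Bigl(3s_e+\frac{14}{15}s_e^3\Bigr)
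 =|\tau|R^2\Bigl(5-u^2-\frac{1+u^2}{30}\Bigr).
\]
For every $u\ge0$, the quotient $\bigl(5-u^2-\frac\chi2(1+u^2)\bigr)/(20-\chi)$ decreases in $\chi$. Since $(1+u)^2\le2(1+u^2)$, \eqref{eq:Phi} and \eqref{eq:chi-bound} give
\begin{equation}\label{eq:PhiJ}
 \Phi(\tau)\ge\frac{15(20-\chi)}{299}\,J(\tau)\qquad\text{for every triangle }\tau .
\end{equation}

Divide the $3\,\#\Bcal$ incidences $(\tau,e)$ with $\tau\in\Bcal$ into \emph{pieces}. The two incidences on the longest side of an obtuse triangle form one piece. Every other incidence is a piece by itself and has $s_e\ge0$. The Delaunay condition says that the two angles opposite an interior edge sum to at most $\pi$. Therefore the cotangents in a double piece are $-s$ and $s'$ with $s'\ge s>0$, and different obtuse triangles give different double pieces. At least half of the triangles in $\Bcal$ are obtuse, so there are at most $\frac52\#\Bcal$ pieces.

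To a piece $\mathfrak p$ on an edge $e$, assign the following sums over its incidences:
\[
 a_{\mathfrak p}=\frac{|e|^2}4\sum s_e,\qquad
 J_{\mathfrak p}=\frac{|e|^4}8\sum\Bigl(3s_e+\frac{14}{15}s_e^3\Bigr),\qquad
 \theta_{\mathfrak p}=\sum\arctan s_e .
\]
All three are nonnegative, and $\theta_{\mathfrak p}<\pi/2$. By Lemma~\ref{lem:triangle},
\[
 \sum_{\mathfrak p}a_{\mathfrak p}=\sum_{\Bcal}|\tau|,\qquad
 \sum_{\mathfrak p}J_{\mathfrak p}=\sum_{\Bcal}J(\tau),\qquad
 \sum_{\mathfrak p}\theta_{\mathfrak p}=\frac\pi2\,\#\Bcal .
\]
Regard a single piece as the case $s=0$ of a double piece, and put $p=1+ss'\ge1$. Then $s'-s=p\tan\theta_{\mathfrak p}$ and $s^2+ss'+s'^2=p^2\tan^2\theta_{\mathfrak p}+3(p-1)$. Consequently
\begin{equation}\label{eq:k}
 a_{\mathfrak p}^2=\tfrac12J_{\mathfrak p}\,k(\theta_{\mathfrak p},p),\qquad
 k(\theta,p):=\frac{15\tan\theta}{42+3/p+14p\tan^2\theta}.
\end{equation}
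Lemma~\ref{lem:tangent} gives $k(\theta,p)\le k_0+k_1\theta$, with $k_0>0$ and $\frac52k_0+\frac\pi2k_1<0.5201$. Hence the sum of the values of $k$ over all pieces is at most $0.5201\,\#\Bcal$. The Cauchy--Schwarz inequality yields
\[
 \Bigl(\sum_{\Bcal}|\tau|\Bigr)^2\le\frac{0.5201}2\,\#\Bcal\sum_{\Bcal}J(\tau).
\]
Now apply \eqref{eq:PhiJ} and the bound $20-\chi\ge3\sqrt3\,c$ of Lemma~\ref{lem:acute}. The result follows because
\[
 \frac{90\sqrt3}{299}>0.5213>1.002\cdot0.5201 .\qedhere
\]
\end{proof}

\subsection{Proof of the planar theorem}
\begin{proof}[Proof of Theorem~\ref{thm:plane}]
\textit{Attainment.} Let $A\in\supp\nu$. If $\chi=0$, then $A$ is scalar. If $\chi>0$, a model triangle with base parallel to $\mathbf e_i$ is isosceles for $|\cdot|_A$. The squared ratio of its half-base to its height in that norm is $q^2w_i/(3w_j)$, which is less than one by \eqref{eq:chi-bound} and $q^2\le3/2$. In both cases, a lattice tiling by model triangles is acute for $|\cdot|_A$. The nearest lattice point to a point of $\tau$ is then a vertex of $\tau$.

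At density one, $|\tau|=1/2$. Proposition~\ref{prop:EGMN} and Lemma~\ref{lem:acute} show that the mean in (C1) is $\Phi(\tau)/(12|\tau|)=c/24=Q$.

\textit{Local rigidity.} Fix $\varepsilon>0$, and choose $R_0>1$ with $e^{1-R_0}<\varepsilon$. Call a triangle \emph{good} if its vertices are within $\gamma$ of those of a model triangle of area one, and \emph{bad} otherwise. We claim that the following holds for small $\gamma$. If a triangulation covers a neighborhood of $\overline B(z,R_0)$, all its triangles meeting this disk are good, and $X$ agrees with its vertex set in the disk, then $\dd(X-z,\Lcal_{1/2})\le\varepsilon$.

First, two model triangles of area one on opposite sides of a common edge are exchanged by the reflection in its midpoint. This is clear for $\chi=0$. For $\chi>0$, there are at most two model triangles of area one up to translation and sign. Their sides have slopes $0,\pm\sqrt3/q$ and $\infty,\pm q/\sqrt3$, and these six slopes are distinct.

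Now suppose the claim fails along a sequence $\gamma\to0$, with $z=0$. The triangles meeting the disk are bounded in number and connected through edges. Along a subsequence, they converge to an edge-connected family of model triangles covering the disk. By the preceding observation, this family is part of a single lattice tiling. Hence $\limsup\dd(X,\Lcal_{1/2})\le e^{1-R_0}<\varepsilon$, a contradiction. We fix a small $\gamma$ for which the claim holds.

\textit{Preparation of the configuration.} Let $1\le H\le L$, and let $U$ have both sides at least $L$. Form $X'$ from the points of $(X\cup H\Z^2)\cap U$ at distance at least one from $\partial U$. Add the corners of $U$ and points dividing its sides into segments of length between $1/2$ and $1$.

Below, $C$ depends only on $\nu$. We have $d_A(z,X')^2\le CH^2$ throughout $U$. We also have $d_A(z,X')\le d_A(z,X)$ when $\dist(z,\partial U)\ge CH$. With $M=CH^2$, it follows that
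\begin{equation}\label{eq:prepare}
 \Ecal_\infty(X';U)\le\Ecal_M(X;U)+\frac{CH^3}L|U|,\qquad
 \#X'\le\#(X\cap U)+C\Bigl(\frac1{H^2}+\frac1L\Bigr)|U| .
\end{equation}
Let $\Tcal$ be a Delaunay triangulation of $X'$. It covers $U$, and Euler's formula gives $\#\Tcal\le2\,\#X'$. The open disk having a boundary edge as diameter contains no point of $X'$, so Lemma~\ref{lem:obtuse} applies.

\textit{The energy inequality.} Put $W(\tau)=\Phi(\tau)-2c|\tau|+c$. Integrate Proposition~\ref{prop:EGMN} with respect to $\nu$, using the same $\Tcal$ for every $A$. Since $c=24Q$,
\begin{equation}\label{eq:sumW}
 12\bigl(\Ecal_\infty(X';U)+4Q\,\#X'-4Q|U|\bigr)\ge\sum_{\tau\in\Tcal}W(\tau).
\end{equation}
If $\Bcal\ne\varnothing$ and its triangles have mean area $\bar a$, Lemma~\ref{lem:obtuse} gives
\[
 \sum_{\Bcal}W(\tau)\ge c\,\#\Bcal\,(1.002\,\bar a^2-2\bar a+1)\ge c_1\sum_{\Bcal}(1+|\tau|),
\]
with $c_1>0$ because the quadratic has no real zero.

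A triangle outside $\Bcal$ is not obtuse. For such a triangle,
\[
 W(\tau)=\bigl(\Phi(\tau)-c|\tau|^2\bigr)+c(|\tau|-1)^2
\]
is nonnegative, and it vanishes only on model triangles of area one. If $W(\tau)/(1+|\tau|)\to0$ along a sequence of nonobtuse triangles, then $|\tau|\to1$. Their circumradii are bounded because $\Phi(\tau)\ge3|\tau|R^2$. After translation, a subsequence therefore converges to a model triangle. Hence $W(\tau)/(1+|\tau|)$ is bounded below by a positive constant on bad nonobtuse triangles. Altogether, for some $c_2>0$ depending only on $\nu$ and $\gamma$,
\begin{equation}\label{eq:bad}
 \sum_{\tau\in\Tcal}W(\tau)\ge c_2\sum_{\tau\text{ bad}}(1+|\tau|).
\end{equation}

\textit{The exceptional set.} Suppose $z\in U$ and $\dd(X-z,\Lcal_{1/2})>\varepsilon$. By local rigidity, either $z$ is within $R_0+1$ of $\partial U\cup H\Z^2$, or $\overline B(z,R_0)$ lies inside $U$ and meets a bad triangle. In the second case, either $z$ lies in a bad triangle, or the disk meets a good triangle that shares an edge with a bad one. Good triangles have bounded diameter. The set of such $z$ therefore has area at most
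\[
 CR_0^2\Bigl(\sum_{\tau\text{ bad}}(1+|\tau|)+\frac{|U|}{H^2}+\frac{|U|}L\Bigr).
\]
Combine this with \eqref{eq:prepare}, \eqref{eq:sumW} and \eqref{eq:bad}. We obtain (C2) for $\lambda=1/2$, with $\eta=c_2/(12CR_0^2)$, on choosing first $H$ and then $L$ large in terms of $\delta$.
\end{proof}

\section{Upper and Lower Asymptotics on the Surface}\label{sec:surface}
We identify $\nu_y$ with its image under $t\mapsto A_y(t)$. The next statement does not use \eqref{H3}, which will be useful in Example~\ref{ex:oblique}.

\begin{proposition}\label{prop:transfer}
Assume \eqref{H1} and \eqref{H2}. Suppose that for $\sigma$-a.e.\ $y\in S_+$, the measure $\nu_y$ crystallizes with data $(Q(y),\Lcal(y))$ depending measurably on $y$. Set $Q=0$ off $S_+$, assume $\sqrt Q\in L^1(\sigma)$, and define $Z$ and $\lambda$ by \eqref{eq:Z}. Then the conclusions of Theorems~\ref{thm:coefficient} and~\ref{thm:crystal} hold with these data.
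\end{proposition}

\subsection{Freezing the coefficients}
Give the finite measures on $I$ the bounded Lipschitz norm $\|\cdot\|$. Give compact families of closed sets the Hausdorff metric induced by $\dd$. Both spaces are separable. Hence $\sigma$-a.e.\ $y_0\in S_+$ is \emph{regular} in the following sense: $\nu_{y_0}$ crystallizes, $y_0$ is a Lebesgue point of $\sqrt Q$ and of $y\mapsto\nu_y$, and $y\mapsto\Lcal_{\lambda(y)}(y)$ is approximately continuous at $y_0$.

Fix a regular point $y_0$. Let $U_h\subset S$ be the small neighborhood of $y_0$ that $\pi$ maps onto $[-h/2,h/2]^2$. For a codebook $\alpha$ and $n\ge1$, put
\[
 X_{n,h}=\sqrt n\,\pi(\alpha\cap U_{2h}),\qquad U_{n,h}=\sqrt n\,\pi(U_h).
\]
The energy $\Ecal_M$ below is formed with $\nu_{y_0}$.

\begin{lemma}\label{lem:freeze}
For fixed $M<\infty$ and $h\to0$,
\[
 \int_{U_h}\int_I\min\{M,n\varphi(y,t;\alpha)\}\,d\nu_y\,d\sigma
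 =\frac1n\Ecal_M(X_{n,h};U_{n,h})+o(h^2),
\]
uniformly over all codebooks $\alpha$ and all $n\ge n_0(h,M)$.
\end{lemma}
\begin{proof}
Let $y\in U_h$. By Lemma~\ref{lem:expansion}, centers outside $U_{2h}$ have $n\varphi\ge M$ once $n$ is large. By the same lemma, the integrand is
\[
 (1+o(1))\min\bigl\{M,\ d_{A_{y_0}(t)}(\sqrt n\,\pi y,X_{n,h})^2\bigr\}.
\]
The functions $\log w_i$ are Lipschitz on $I$. So this minimum is bounded by $M$ and is $CM$-Lipschitz in $t$. Replacing $\nu_y$ by $\nu_{y_0}$ changes its integral by at most
\[
 CM\int_{U_h}\|\nu_y-\nu_{y_0}\|\,d\sigma=o(h^2).
\]
Finally substitute $z=\sqrt n\,\pi y$, for which $d\sigma=(1+o(1))\,dz/n$.
\end{proof}

\subsection{The upper estimate}
\begin{proof}[Proof of the upper estimate in Proposition~\ref{prop:transfer}]
Fix $\delta\in(0,1)$. For large $n$, choose a net of at most $\delta n$ points with covering radius at most $C(\delta n)^{-1/2}$ in $S$. Every codebook containing this net satisfies $n\varphi\le M$, where $M=C'/\delta$.

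At a regular point $y_0$, choose $X\in\Lcal_{\lambda(y_0)}(y_0)$ and lift $n^{-1/2}(X\cap U_{n,h})$ to $U_h$. For fixed $h$ and $n\to\infty$, this uses $n(\lambda(y_0)h^2+o(1))$ centers. Let $\alpha$ be any codebook containing these centers and the net. Then (C1) gives
\[
 \limsup_{n\to\infty}\frac1n\Ecal_M(X_{n,h};U_{n,h})
 \le\frac{Q(y_0)}{\lambda(y_0)}h^2=Z\sqrt{Q(y_0)}\,h^2 .
\]
Apply Lemma~\ref{lem:freeze} and the Lebesgue point property. For all small $h$ and then all large $n$, the number of lifted centers is at most $n\int_{U_h}(\lambda+\delta)\,d\sigma$. The contribution of $U_h$ to \eqref{eq:excess} is at most $n^{-1}\int_{U_h}(Z\sqrt Q+\delta)\,d\sigma$.

By Vitali's covering theorem, there are finitely many disjoint such neighborhoods whose complement $S'$ satisfies $M\int_{S'}\nu_y(I)\,d\sigma\le\delta$. The net and the lifted lattices together have at most $(1+C\delta)n$ points. Their excess is at most $(Z^2+C\delta)/n$, with $C$ independent of $\delta$. Since $\Delta_{n,r}$ is nonincreasing in $n$, letting $\delta\downarrow0$ gives $\limsup n\Delta_{n,r}\le Z^2$.
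\end{proof}

\subsection{The lower estimate and the equality case}
\begin{proof}[Completion of the proof of Proposition~\ref{prop:transfer}]
Let $\alpha_n$ be as in Theorem~\ref{thm:crystal}, and fix $\varepsilon>0$. Put
\[
 D_n=\bigl\{y\in S_+:\dd\bigl(\sqrt n(\alpha_n-y),\Lcal_{\lambda(y)}(y)\bigr)>3\varepsilon\bigr\}.
\]
Any subsequence has a further subsequence along which
\[
 \Bigl(n\int_I\varphi(y,t;\alpha_n)\,d\nu_y\Bigr)\sigma\rightharpoonup\mathsf e,\qquad
 \frac1n\sum_{a\in\alpha_n}\delta_a\rightharpoonup\xi,\qquad
 \sigma|_{D_n}\rightharpoonup\beta .
\]
The upper estimate gives $\mathsf e(S)\le Z^2$. Also $\xi(S)\le1$ and $\beta\le\sigma|_{S_+}$. Primes will denote densities of absolutely continuous parts with respect to $\sigma$.

Let $y_0$ be a regular point at which the three measures are differentiable with respect to $\sigma$. Consider only values of $h$ for which they do not charge $\partial U_h$. For $y,a\in U_{2h}$,
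\[
 |(a-y)-(\pi a-\pi y)|\le Ch|a-y| .
\]
Thus, for small $h$ and then large $n$, the set $\sqrt n(\alpha_n-y)$ is within $\dd$-distance $\varepsilon$ of $X_{n,h}-\sqrt n\,\pi y$ for all $y\in U_h$. By approximate continuity, the families $\Lcal_{\lambda(y)}(y)$ and $\Lcal_{\lambda(y_0)}(y_0)$ are within $\varepsilon$ of each other outside a subset of $U_h$ of area $o(h^2)$. Every other $y\in D_n\cap U_h$ satisfies
\[
 \dd\bigl(X_{n,h}-\sqrt n\,\pi y,\ \Lcal_{\lambda(y_0)}(y_0)\bigr)>\varepsilon .
\]
Apply (C2) with density $\lambda(y_0)$ to $X_{n,h}$ and $U_{n,h}$. Divide by $nh^2$ and use Lemma~\ref{lem:freeze}. Letting $n\to\infty$, then $h\to0$, then $\delta\to0$, we obtain
\begin{equation}\label{eq:density}
 \mathsf e'(y_0)+Z^2\xi'(y_0)\ge2Z\sqrt{Q(y_0)}+\eta(y_0)\beta'(y_0),\qquad\eta(y_0)>0 .
\end{equation}
The same argument with an arbitrary density $1/s$, discarding the last term of (C2), gives
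\begin{equation}\label{eq:all-densities}
 \mathsf e'(y_0)+Q(y_0)\xi'(y_0)s^2-2Q(y_0)s\ge0\qquad(s>0).
\end{equation}

By \eqref{eq:density}, $\mathsf e'+Z^2\xi'\ge2Z\sqrt Q$ almost everywhere on $S$. Therefore
\[
 2Z^2\ge\mathsf e(S)+Z^2\xi(S)\ge\int_S(\mathsf e'+Z^2\xi')\,d\sigma\ge2Z^2 ,
\]
and equality holds throughout. This has three consequences. First, $\mathsf e(S)=Z^2$. Second, \eqref{eq:density} gives $\beta'=0$ almost everywhere on $S_+$, so $\beta=0$ and $\sigma(D_n)\to0$. Third, \eqref{eq:all-densities} is an equality at $s=1/\lambda(y_0)$ for almost every $y_0\in S_+$. Its derivative in $s$ vanishes there, which gives $\xi'(y_0)=\lambda(y_0)$. Since $\int\lambda\,d\sigma=1$, we conclude that $\xi=\lambda\sigma$.

The subsequence was arbitrary, and $\mu\ll\sigma$. All the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:coefficient} and~\ref{thm:crystal}]
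By \eqref{H3} and Theorem~\ref{thm:plane}, almost every nonzero $\nu_y$ crystallizes with the stated data. These data are given by explicit formulas in Borel functions of $y$, so they are measurable. Moreover, $Q(y)$ is comparable to $\nu_y(I)$, which is integrable and not almost everywhere zero. Hence $0<Z<\infty$, and Proposition~\ref{prop:transfer} applies.
\end{proof}

\begin{remark}
Let $G=5/(18\sqrt3)$. Under the hypotheses of Theorem~\ref{thm:coefficient},
\[
 G\int\sqrt{w_1w_2}\,d\nu_y\le Q(y)\le G\sqrt{m_1m_2}.
\]
The first inequality is the hexagon theorem, applied for each $t$ to a lattice in $\Lcal(y)$. The second follows from $1\le q<3/2$, and it is strict when $\chi>0$. So averaging the forms over a normal line gives the wrong coefficient.

By Lemma~\ref{lem:expansion}, a scalar quadratic growth weight is at most $\frac r2b^{r-2}\min\{w_1,w_2\}$. The lower Zador estimate of \cite[Section~4]{Qia25} thus replaces $Q$ by at most $G\int\min\{w_1,w_2\}\,d\nu_y$. It is strict, for every choice of weight, whenever positive source mass lies off $S$ over nonumbilic points.
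\end{remark}

\section{Geometric Examples}\label{sec:examples}
\subsection{The uniform distribution on a tubular neighborhood}
\begin{proof}[Proof of Corollary~\ref{cor:tube}]
The map $(y,t)\mapsto y+tN(y)$ has Jacobian $w_1w_2$. Hence \eqref{H2} holds, and $\nu_y$ is a constant multiple of $w_1w_2\,dt$ on $[-B,B]$. Lemma~\ref{lem:hyp} gives the other hypotheses.

Put $b_i=B\kappa_i$, and let $M_j$ be the average of $w_1^jw_2^{3-j}$ over $[-B,B]$. Then
\[
 M_0=1+b_2^2,\quad M_1=1+\frac{b_2^2+2b_1b_2}3,\quad
 M_2=1+\frac{b_1^2+2b_1b_2}3,\quad M_3=1+b_1^2 .
\]
By \eqref{eq:moments}, $1+\chi_1=M_1M_3/M_2^2$ and $1+\chi_2=M_0M_2/M_1^2$. With $d=(b_1-b_2)^2/3$, we have $M_3=2M_2-M_1+d$ and $M_0=2M_1-M_2+d$. Since $M_2-M_1=(b_1^2-b_2^2)/3$, this gives
\[
 M_1^3M_3-M_2^3M_0
 =\frac{d\,(b_2^2-b_1^2)}3\Bigl(M_1^2+M_1M_2+M_2^2-\frac{(b_1+b_2)^2}3(M_1+M_2)\Bigr).
\]
The last bracket is positive because $|b_i|\le1/8$. So $\chi_1-\chi_2$ has the sign of $\kappa_2^2-\kappa_1^2$.
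\end{proof}

On a circular cylindrical part of $S$, for instance, the rows follow the generators.

\subsection{Sources with two layers}
\begin{example}[A change of orientation]
Let $r=2$, and let $0<t_0\le\rho/8$, where $\rho$ is the reach. Choose $y\in S$ uniformly. With probability $\theta\in(0,1)$ move it to $y+t_0N(y)$, and let $P$ be the resulting law. At a nonumbilic point, label the directions so that $w_1>w_2$ at $t=t_0$.

The normalized measure $w_i\nu_y/m_i$ gives the displaced layer the mass $p_i=\theta w_i/(1-\theta+\theta w_i)$. Thus $p_1>p_2$ and
\[
 \chi_1=\frac{(p_1-p_2)^2}{p_2(1-p_2)},\qquad\chi_2=\frac{(p_1-p_2)^2}{p_1(1-p_1)} .
\]
It follows that $\chi_1-\chi_2$ has the sign of $1-p_1-p_2$. The rows therefore follow $\mathbf e_1$ where $\theta\sqrt{w_1w_2}<1-\theta$, and $\mathbf e_2$ where the inequality is reversed. The orientation jumps as $\theta$ varies, although $S$, $K$ and $\mu$ stay fixed.
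\end{example}

\begin{example}[Oblique lattices for a thick source]\label{ex:oblique}
Let $S$ be the tube of radius one about a smooth closed curve that has reach at least two and contains a straight segment. Then $S$ has reach one. For the inner normal, $\kappa_1=1$ and $\kappa_2=0$ on the cylindrical part. Put
\[
 \vartheta=\frac{11+4\sqrt7}3,\qquad t_0=1-\vartheta^{-2}.
\]
Let $r=2$, and let $\nu_y$ be a constant multiple of $\delta_0+\delta_{t_0}$ on the cylindrical part and zero elsewhere. Then \eqref{H1} and \eqref{H2} hold. The convergence \eqref{eq:crystal} holds for a family of lattices none of which contains a nonzero vector parallel to $\mathbf e_1$ or $\mathbf e_2$.
\end{example}
\begin{proof}
Hypothesis \eqref{H1} follows from Lemma~\ref{lem:hyp}, and \eqref{H2} is immediate. Normalized to determinant one, the two forms are $A'=\diag(1,1)$ and $A''=\diag(\vartheta^{-1},\vartheta)$. By Theorem~\ref{thm:plane}, the two atoms crystallize separately. Their data are $(Q',\Lcal')$ and $(Q'',\Lcal'')$, where the families consist of the lattices that are hexagonal for $A'$ and for $A''$.

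The integral forms
\[
 f'=j^2+jk+k^2,\qquad f''=j^2-3jk+3k^2=(j-k)^2-(j-k)k+k^2
\]
both make $\Z^2$ hexagonal. The eigenvalues of $f''$ relative to $f'$ have product $1$ and sum $22/3$, so they are $\vartheta^{\pm1}$. Diagonalizing the two forms simultaneously shows that $\Lcal=\Lcal'\cap\Lcal''$ is nonempty.

Condition (C1) holds for $\nu_y$ with data $(Q'+Q'',\Lcal)$. By compactness, for each $\varepsilon>0$ there is $\varepsilon'>0$ such that a closed set within $\varepsilon'$ of both $\Lcal'$ and $\Lcal''$ is within $\varepsilon$ of $\Lcal$. Adding the two inequalities (C2) therefore proves (C2) for $\nu_y$. Proposition~\ref{prop:transfer} applies.

Finally, if $v\ne0$ belongs to a lattice in $\Lcal$, then $|v|_{A'}^2$ and $|v|_{A''}^2$ are integer multiples of $2/\sqrt3$. Their ratio is rational. For $v$ in a principal direction, this ratio would be $\vartheta^{\pm1}$, which is irrational.
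\end{proof}

\subsection{Solid constraints}
\begin{example}
Let $\Omega$ be the closure of a $C^2$ domain with boundary $S$, and let $K\cap\Omega=\varnothing$. Under \eqref{H1} and \eqref{H2}, every optimal $n$-point codebook in $\Omega$ lies in $S$ once $n$ is large. Hence, under \eqref{H3}, Theorems~\ref{thm:coefficient} and~\ref{thm:crystal} also describe the optimal codebooks for the constraint $\Omega$.
\end{example}
\begin{proof}
The two constraints have the same distance function $b$ and the same nearest points on $K$. Since $\mu$ has no atoms, any finite codebook can be strictly improved by adding a center. So each center of an optimal codebook $\alpha_n\subset\Omega$ is the only nearest center on a set of positive mass.

The functions $\dist(\cdot,\alpha_n)-b$ are $2$-Lipschitz and tend to zero in $P$-measure. They therefore tend to zero uniformly on $K=\supp P$. By compactness and uniqueness of nearest points, a center $a$ nearest to $x\in K$ is then uniformly close to $T(x)$.

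Take $N$ to be the outer normal. For large $n$, we have $a=a'-sN(a')$, where $a'$ is the point of $S$ nearest to $a$, $s\ge0$, and $\langle x-a',N(a')\rangle>0$. If $s>0$, then $|x-a'|<|x-a|$ for every such $x$. This contradicts optimality.
\end{proof}

\appendix
\section{Elementary Facts}
\subsection{Triangle identities}
\begin{lemma}\label{lem:triangle}
Use the notation \eqref{eq:zeta}, and let $s_e$ be the cotangent of the angle opposite the side $e$. Then
\begin{gather*}
 \sum_e|e|^2=R^2(9-u^2),\qquad
 16|\tau|^2=R^4\bigl(27-18u^2-u^4+8\Rea(\zeta^3\bar\omega)\bigr),\\
 \sum_e\arctan s_e=\frac\pi2,\qquad\sum_e|e|^2s_e=4|\tau|,\\
 \sum_e|e|^4s_e=4|\tau|R^2(3-u^2),\qquad\sum_e|e|^4s_e^3=4|\tau|R^2(1+u^2).
\end{gather*}
\end{lemma}
\begin{proof}
The first identity is $\sum_{j<k}|\zeta_j-\zeta_k|^2=9-|\zeta|^2$. For the second, use $\prod_e|e|^2=16R^2|\tau|^2$ and $|\zeta_j-\zeta_k|^2=-(\zeta_j-\zeta_k)^2/(\zeta_j\zeta_k)$. These show that $16|\tau|^2/R^4$ is $-\bar\omega^2$ times the discriminant of $z^3-\zeta z^2+\bar\zeta\omega z-\omega$. That discriminant equals
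\[
 \omega^2\bigl(u^4-8\Rea(\zeta^3\bar\omega)+18u^2-27\bigr).
\]
The third identity is the angle sum of a triangle.

Denote the cotangents by $s_1,s_2,s_3$, their sum by $\Sigma$, and their product by $\Pi$. We have $s_1s_2+s_2s_3+s_3s_1=1$, and the squared length of the first side is $2|\tau|(s_2+s_3)$. The same holds cyclically. This gives the fourth identity, as well as
\[
 \sum_e|e|^2=4|\tau|\Sigma,\qquad 2R^2=|\tau|(\Sigma-\Pi),\qquad
 \sum_e|e|^4s_e=4|\tau|^2(\Sigma+3\Pi).
\]
Hence $\sum_e|e|^4s_e=4|\tau|(\sum_e|e|^2-6R^2)$, which is the fifth identity. Finally, $|e|^2(1+s_e^2)=4R^2$ gives $\sum_e|e|^4(s_e+s_e^3)=16|\tau|R^2$, and the sixth follows.
\end{proof}

\subsection{A tangent-line inequality}
\begin{lemma}\label{lem:tangent}
Let $k$ be the function in \eqref{eq:k}, and let $k_0+k_1\theta$ be the tangent line to $k(\cdot,1)$ at $\theta=\pi/5$. Then $k_0>0$, $\frac52k_0+\frac\pi2k_1<0.5201$, and
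\[
 k(\theta,p)\le k_0+k_1\theta\qquad(0\le\theta<\pi/2,\ p\ge1).
\]
\end{lemma}
\begin{proof}
Write $x=\tan\theta$. Then
\[
 k(\theta,1)=\frac{15x}{45+14x^2},\qquad
 \partial_\theta k(\theta,1)=\frac{15(45-14x^2)(1+x^2)}{(45+14x^2)^2}.
\]
Since $\tan^2(\pi/5)=5-2\sqrt5$,
\[
 k(\pi/5,1)=0.20801\ldots,\qquad k_1=0.31403\ldots,\qquad k_0=0.01070\ldots .
\]
Thus $\frac52k_0+\frac\pi2k_1=\frac52k(\pi/5,1)<0.5201$.

The difference $\partial_\theta k(\theta,1)-k_1$ has the sign of a concave quadratic polynomial in $x^2$. This polynomial is positive at $x=0$ because $k_1<1/3$, and it vanishes at $\theta=\pi/5$. Hence $k(\theta,1)-k_1\theta$ is largest at $\pi/5$. This proves the inequality for $p=1$.

If $x^2\ge3/14$, then $3/p+14px^2$ increases for $p\ge1$, so $k(\theta,p)\le k(\theta,1)$. If $x^2\le3/14$, use instead
\[
 k(\theta,p)\le k^*(\theta):=\frac{15x}{42+2\sqrt{42}\,x}.
\]
By the Cauchy--Schwarz inequality,
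\[
 \frac{dk^*}{d\theta}=\frac{630(1+x^2)}{(42+2\sqrt{42}\,x)^2}\ge\frac{630}{42^2+168}=\frac{15}{46}>k_1 .
\]
So on this range, $k^*(\theta)-k_1\theta$ is largest at $x^2=3/14$. There $k^*(\theta)=k(\theta,1)$, and the case $p=1$ completes the proof.
\end{proof}

\end{document}
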